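# Error versus Injection in Byzantine-Robust Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust aggregator can miss the mean of the good workers in two ways. It can re-weight their vectors, as happens under the mimic attack. It can also leave their convex hull, and so output something that no good worker proposed. We call the distance to this hull the *injection*. With a fraction $\delta$ of Byzantine workers and variance $\rho^2$ among the good ones, the optimal error is known to be $\Theta(\sqrt\delta\rho)$. We ask how much of it has to be injection.

We prove that in high dimension every aggregator has $\text{error}\times\text{injection}=\Omega(\delta\rho^2)$, and that the geometric median with bucketing meets this bound at every bucket size. Without bucketing its injection is at most $\delta\rho/\sqrt{1-2\delta}$ for $\delta\le1/3$, which is exactly optimal when $1/\delta$ is an integer. We then find the trade-off with its leading constant. For $1<h\ll\delta^{-1/2}$, the least error compatible with injection $h\delta\rho$ is asymptotically
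$$\rho\cdot\max_{0\le p\le1}\Big(\sqrt{p/(2-p)}-hp\Big),$$
and a new deterministic aggregator attains it. Up to constants, the same trade-off governs non-convex training.

## 1 Introduction

When workers hold different data, a Byzantine minority can bias training whatever the server does. Karimireddy, He and Jaggi (2022) showed that this bias has order $\sqrt\delta\rho$. They attained it by *bucketing*: averaging random groups of $s\asymp1/\delta$ workers before applying a rule such as the geometric median. They also introduced the *mimic* attack, in which the attackers copy a good worker.

Mimicry is a limited kind of harm. It changes how much each good worker counts, but adds nothing of the attacker's own. An attacker who moves the model along a direction that no good worker uses can write content into it, which is the aim of a backdoor. The distance to the mean does not separate these two harms. This leads to our question:

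> *Can an accurate aggregator force every attacker to be little more than a mimic?*

In one dimension it can. The trimmed mean has error $O(\sqrt\delta\rho)$ and never leaves the range of the good inputs. The known lower bound on the error is one-dimensional, so it leaves open that the error is almost entirely re-weighting in every dimension. We show that this is false, and determine what is possible.

Our results are as follows.

- We give an attack that forces $\text{error}\times\text{injection}\ge\delta\rho^2/80$ on every aggregator. Hence every rule with optimal error admits an injection of the same order as that error.
- We prove that the geometric median has the least possible injection, including the constant. Bucketing divides its error by $\sqrt s$ and multiplies its injection by $\sqrt s$, so every bucket size is Pareto optimal up to constants.
- We determine the asymptotically exact frontier. It is attained by *sorted bucketing*, which takes medians inside buckets and averages across them.
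- We prove matching upper and lower bounds for training. Stationarity for the average of *most* good workers has a floor of order $\delta^2\zeta^2$, compared with $\delta\zeta^2$ for the average of all of them. Here $\zeta^2$ bounds the gradient heterogeneity.

**Setup and notations.** The server receives $x_1,\dots,x_n\in\mathbb R^d$. For $A\subseteq[n]$, let $\mu(A)$ be the mean of the inputs in $A$, and let $\sigma(A)^2=\frac1{|A|}\sum_{i\in A}\|x_i-\mu(A)\|^2$. For the set $\mathcal G$ of good workers we write $\bar x=\mu(\mathcal G)$ and $\rho=\sigma(\mathcal G)$. An output $\hat x$ has
$$\operatorname{err}(\hat x)=\|\hat x-\bar x\|,\qquad \operatorname{inj}(\hat x)=\operatorname{dist}\big(\hat x,\operatorname{conv}\{x_i:i\in\mathcal G\}\big).$$
Always $\operatorname{inj}\le\operatorname{err}$. We write RFA for a geometric median, that is, an exact minimizer of $z\mapsto\sum_i\|z-x_i\|$.

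**Byzantine attack model.** At most $q\ge1$ workers lie outside $\mathcal G$, and $\delta=q/n\le1/3$ throughout. These workers see everything, collude, and send arbitrary vectors. Their identities are fixed during training. The server knows $q$.

**Definition 1.** A possibly randomized rule is an *$(\varepsilon,\gamma)$-aggregator* if, for all inputs and all $\mathcal G$ with $|\mathcal G|\ge n-q$,
$$\mathbb E\operatorname{err}(\hat x)^2\le\varepsilon^2\rho^2\qquad\text{and}\qquad\mathbb E\operatorname{inj}(\hat x)^2\le\gamma^2\rho^2 .$$

Such a rule is not told $\rho$. An agnostic robust aggregator in the sense of Karimireddy et al. (2022), run on randomly permuted inputs, satisfies Definition 1 with $\varepsilon=\gamma=O(\sqrt\delta)$.

## 2 Related work

**Distance to the mean.** Error $O(\sqrt\delta\rho)$ is attained by bucketing, by nearest-neighbor mixing and the trimmed mean (Allouah et al., 2023), and by trimming around a robust center (Dahan and Levy, 2024). Later work studies the best constants (Bareilles et al., 2026) and the oracle complexity (Shi et al., 2025). Spectral filters replace $\rho^2$ by the top eigenvalue of the covariance (Diakonikolas et al., 2017). These guarantees control the injection only through the error.

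**Convex validity.** Zero injection is the validity condition of multidimensional agreement. It requires $n>(d+1)q$ (Mendes et al., 2015), which excludes large models. Our simplex instance and our use of Helly's theorem come from that literature. Xiang and Vaidya (2016) relaxed validity to a bound on the distance to the hull, and bounded this distance in terms of the diameter of the good inputs. Cambus et al. (2026) relax the hull to an enclosing ball.

The closest work is by Cambus and Melnyk (2023) and Cambus et al. (2025). They show that *exact* convex validity costs a factor linear in $d$ in approximating the centroid, and our main hard instance has the same shape as theirs. We treat positive injection, where the trade-off does not depend on the dimension, and we find its leading constant. We know of no earlier result of this kind.

**The geometric median.** Its error bound $O(\rho)$ is standard (Minsker, 2015; Cohen et al., 2016). The factor $(1-2\delta)^{-1/2}$ already appears in Minsker's bound on the distance to the center of a ball containing the good points. That bound does not vanish with $\delta$, whereas our bound on the distance to the hull does.

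**Re-weighted objectives.** Su and Vaidya (2016) minimize an unspecified convex combination of the good losses, for convex functions of one variable. We use the corresponding notion of Pareto stationarity (Désidéri, 2012) in any dimension. Expelling workers on the basis of accumulated statistics goes back to Alistarh et al. (2018).

## 3 An attack against all accurate aggregation schemes

Under the mimic attack, averaging, Krum and RFA have zero injection, with or without bucketing. Injection therefore calls for a different attack.

**Impostor attack.** Let $u,e_1,\dots,e_k$ be orthonormal. There are $k$ groups of $q$ workers, and group $j$ holds $u+e_j$. Everyone else holds $0$. Thus $k$ minorities share a feature $u$, and each also has a private feature. One of the groups is Byzantine.

An accurate server must recover about $k\delta$ units of $u$. To stay near the hull, it must take the same total amount of private features along. It cannot tell which group is the impostor, so in the worst case it accepts about $\delta$ units of the attacker's feature. Since $\rho\asymp\sqrt{k\delta}$, the server must choose between error $\sqrt{k\delta}\,\rho$ and injection $\sqrt{\delta/k}\,\rho$. The next theorem makes this precise.

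**Theorem 1.** *Let $d\ge1+1/\delta$. Every $(\varepsilon,\gamma)$-aggregator satisfies the following.*

*(a) For $k=\lceil1/\delta\rceil$, we have $\gamma\ge1/\sqrt{k(k-2)}>\delta$.*

*(b) For every integer $2\le k\le1/\delta$, with $p_k=(k-1)\delta/(1-\delta)$,*
$$\varepsilon+\big(k+\sqrt{k+1}\big)\gamma\ \ge\ \sqrt{p_k/(2-p_k)} .$$

*(c) $\varepsilon\gamma\ge\delta/80$.*

**Remark (Optimal error forces maximal injection).** If $\varepsilon=O(\sqrt\delta)$, then $\gamma=\Omega(\sqrt\delta)$. This covers every optimal rule in Section 2. In the impostor attack, the injected component is orthogonal to every good input.

If only the top eigenvalue of the covariance is bounded, the trade-off becomes a jump.

**Proposition 2.** *Let $d\ge3$ and $k=\min(d-1,\lfloor1/\delta\rfloor)$. Suppose a rule has root-mean-square injection at most $\sqrt{\delta\lambda}/14$ whenever the good inputs have covariance at most $\lambda I$. Then on some such input its root-mean-square error is at least $\sqrt{k\delta\lambda}/7$.*

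Spectral filters have error and injection $O(\sqrt{\delta\lambda})$. Improving their injection by a large enough constant factor therefore costs a factor of order $\sqrt{\min(d,1/\delta)}$ in error.

## 4 Constructing aggregators with small injection

### 4.1 The geometric median and bucketing

**Theorem 3.** *For all inputs,*
$$\operatorname{inj}\big(\mathrm{RFA}(x_1,\dots,x_n)\big)\le\frac{\delta\rho}{\sqrt{1-2\delta}} .$$

When $1/\delta$ is an integer, this equals the lower bound of Theorem 1(a). Since RFA does not use $q$, the bound also holds with the actual fraction of attackers in place of $\delta$.

For $s$ dividing $n$, *$s$-bucketing* splits the inputs uniformly at random into $n/s$ buckets of size $s$ and replaces each bucket by its mean.

**Theorem 4.** *If $\delta s\le1/3$, then RFA after $s$-bucketing is an $(\varepsilon,\gamma)$-aggregator with*
$$\varepsilon=\frac4{\sqrt s},\qquad\gamma=\frac{\delta\sqrt s}{\sqrt{1-2\delta s}} .$$

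**Remark (The price of bucketing).** Here $\varepsilon\gamma\le7\delta$, so by Theorem 1(c) both bounds are tight up to constants for every $s$. Judged by error alone, the largest admissible bucket is best. That choice raises the injection of RFA from order $\delta\rho$ to order $\sqrt\delta\rho$, and no other way of reaching the same error avoids this.

### 4.2 The exact frontier through sorted bucketing

For $h\ge1$, define
$$\varphi(h)=\max_{0\le p\le1}\Big(\sqrt{\frac p{2-p}}-hp\Big).$$
We have $\varphi(1)\approx0.135$ and $\frac1{8h}\le\varphi(h)\le\frac1{8h-4/h}$. Setting $\gamma=h\delta$ and $p\approx k\delta$ in Theorem 1(b) suggests that $\varphi(h)$ is the best possible error.

To attain it, we take medians first and average afterwards. The injection of a bucket's median is at most proportional to the bucket's spread. Capping weight times spread in every bucket therefore caps the total injection, wherever the attackers sit. Sorting along a direction lets us control the error in that direction. An averaging step due to Blackwell (1956) then controls all directions at once.

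> **Algorithm 1: Sorted bucketing**
>
> **Input:** $x_1,\dots,x_n$, a real $h\ge1$, an integer $\kappa\ge2$. Set $b=\kappa q$, $J=\lfloor(n-q)/b\rfloor$, $M=J-1$.
>
> 1. Let $S_0$ be the $n-q$ inputs nearest to $\mathrm{RFA}(x_1,\dots,x_n)$. Let $S$ be the $Jb$ inputs nearest to $\mu(S_0)$. Set $\mu=\mu(S)$ and $\sigma=\sqrt{J/M}\,\sigma(S)$.
> 2. For $t=1,\dots,J^2$:
>    - Let $u$ be the unit vector pointing from the mean of $y_1,\dots,y_{t-1}$ to $\mu$, or any unit vector if this is undefined.
>    - Sort $S$ by increasing $\langle x_i,u\rangle$ and cut it into consecutive buckets $B_1,\dots,B_J$ of size $b$.
>    - Set $z_j=\mathrm{RFA}(B_j)$ and $r_j=\sigma(B_j)$.
>    - Among probability vectors $w$ with $w_jr_j\le h\sigma/M$ for all $j$, pick one maximizing $\sum_jw_j\langle z_j,u\rangle$. Set $y_t=\sum_jw_jz_j$.
> 3. Output the mean of $y_1,\dots,y_{J^2}$.

The algorithm is deterministic and makes $O(\delta^{-2})$ passes. The weights are found greedily. Step 1 applies the trimming idea of Dahan and Levy (2024) twice.

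**Theorem 5.** *If $\kappa\delta\le1/10$, then Algorithm 1 is well defined and is an $(\varepsilon,\gamma)$-aggregator with*
$$\varepsilon=\varphi(h)+O(\sqrt{\kappa\delta}),\qquad\gamma=h\delta\,\big(1+O(1/\kappa+\kappa\delta)\big).$$
*The implied constants are absolute.*

Together with Theorem 1, this gives our main result.

**Theorem 6 (Exact frontier).** *Let $d\ge1+1/\delta$, and let $\varepsilon^\star(h)$ be the infimum of the $\varepsilon$ for which an $(\varepsilon,h\delta)$-aggregator exists. If $h\le1$, no such aggregator exists. Along any sequence of parameters with $\liminf h>1$ and $h^2\delta\to0$,*
$$\varepsilon^\star(h)=(1+o(1))\,\varphi(h).$$

**Remark (The two ends).** The error of RFA can approach $\rho$, for instance on two clusters of almost equal size. For small $\delta$, sorted bucketing has asymptotically the same injection and error about $0.135\rho$. For $1\ll h\ll\delta^{-1/2}$, the frontier is
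$$\text{error}\times\text{injection}=\big(\tfrac18+o(1)\big)\,\delta\rho^2 .$$
For $h\asymp\delta^{-1/2}$ our bounds match only up to constants.

### 4.3 Circumventing the lower bound in low dimension

The impostor attack needs one dimension per group. When the dimensions run out, the injection can drop to zero.

**Proposition 7.** *Let $d\ge3$ and $(d+1)\delta\le1/3$. Every $(\varepsilon,\gamma)$-aggregator with $\varepsilon\le\frac14\sqrt{(d-1)\delta}$ has $\varepsilon\gamma\ge\delta/80$. On the other hand, an $(O(\sqrt{d\delta}),0)$-aggregator exists.*

## 5 Robust non-iid optimization with small injection

Each good worker now has an $L$-smooth loss $f_i$ that is bounded below, and reports exact gradients. Let $f$ be the average of the good losses, and assume
$$\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2\quad\text{for all }x.\tag{1}$$
The analogue of error is $\|\nabla f(x)\|$. The analogue of injection is the *Pareto gap*
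$$\Pi(x)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_i(x):i\in\mathcal G\}\big).$$
It vanishes exactly when $x$ is stationary for some re-weighting of the good losses.

The gap also bounds what can be planted in the model. Suppose that $f_i=\ell_i+\frac\nu2\|\cdot\|^2$ and that no good $\ell_i$ varies along a unit vector $v$. Then every good gradient has component $\nu\langle x,v\rangle$ along $v$, so $|\langle x,v\rangle|\le\Pi(x)/\nu$.

### 5.1 Algorithm description

An aggregator from Section 4 re-weights the workers differently at each step, which leaves no fixed objective for a descent argument. We instead limit each worker's deviation over the whole run, so that the set of workers being averaged only shrinks.

> **Algorithm 2: Budgeted averaging**
>
> **Input:** $x^0$, $T$, $\zeta$, $s\in[2,1/\delta]$. Set $W_i=0$ for all $i$. For $t=1,\dots,T$:
>
> 1. Receive $g_1,\dots,g_n$, where $g_i=\nabla f_i(x^{t-1})$ for $i\in\mathcal G$.
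> 2. Set $c_t=\mathrm{RFA}(g_1,\dots,g_n)$ and add $\|g_i-c_t\|^2$ to each $W_i$.
> 3. Set $A_t=\{i:W_i\le17sT\zeta^2\}$ and $x^t=x^{t-1}-\frac1{L|A_t|}\sum_{i\in A_t}g_i$.

### 5.2 Convergence rates

**Theorem 8.** *Let $F^0=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}(f_i(x^0)-\inf f_i)$. Under (1), Algorithm 2 satisfies*
$$\frac1T\sum_{t=1}^T\Pi(x^{t-1})^2=O\Big(\delta^2s\zeta^2+\frac{LF^0}T\Big),\qquad\frac1T\sum_{t=1}^T\|\nabla f(x^{t-1})\|^2=O\Big(\frac{\zeta^2}s+\frac{LF^0}T\Big).$$
*The first bound remains true if $\Pi(x^{t-1})$ is replaced by the norm of the mean gradient over $A_t\cap\mathcal G$. This set contains at least a $1-1/s$ fraction of the good workers.*

**Remark (A quadratically lower floor).** The choice $s=1/\delta$ recovers the floor $\delta\zeta^2$ of Karimireddy et al. (2022). With constant $s$, the model is stationary up to $O(\delta^2\zeta^2)$ for all but a $1/s$ fraction of the good workers.

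### 5.3 Lower bounds

**Theorem 9.** *Let $d\ge1+1/\delta$ and $\zeta>0$. Consider any algorithm, which may be randomized, know $\zeta$, and run for arbitrarily long. Suppose that on all problems with losses $f_i(x)=\frac12\|x-a_i\|^2$ satisfying (1), its output has $\mathbb E\|\nabla f\|^2\le\varepsilon^2\zeta^2$ and $\mathbb E\,\Pi^2\le\gamma^2\zeta^2$. Then $(\varepsilon,\gamma)$ satisfies all conclusions of Theorem 1.*

The product of the two floors is therefore $\Omega(\delta^2\zeta^4)$. Theorem 8 matches this for every $s$.

## 6 Conclusion

In high dimension, a server that is accurate on heterogeneous data must admit content chosen by the attackers. We determined how much, and showed that the bucket size moves the geometric median along this trade-off without losing more than a constant. The exact constant at $h\asymp\delta^{-1/2}$ remains open. So does a version of Theorem 8 with stochastic gradients and unknown $\zeta$.

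## A Supporting lemmas

Both lemmas are standard.

**Lemma A (Large subsets).** *If $A'\subseteq A$ and $|A'|\ge(1-\eta)|A|$, then $\|\mu(A')-\mu(A)\|^2\le\frac\eta{1-\eta}\sigma(A)^2$.*

*Proof.* Let $\theta=|A'|/|A|$. The difference of the means is the average over $i\in A$ of $(\mathbf 1_{i\in A'}/\theta-1)(x_i-\mu(A))$. The scalar factor has mean square $(1-\theta)/\theta$. Apply Cauchy–Schwarz. ∎

**Lemma B (Error of RFA).** *If at least two thirds of the inputs are good, then for every point $c$,*
$$\|\mathrm{RFA}-c\|\le\frac4{|\mathcal G|}\sum_{i\in\mathcal G}\|x_i-c\|.$$
*In particular, $\|\mathrm{RFA}-\bar x\|\le4\rho$, and the good inputs have mean squared distance at most $17\rho^2$ from RFA.*

*Proof.* Let $z$ be the median and $N=|\mathcal G|$. Compare the objective at $z$ and at $c$. The triangle inequality gives
$$N\|z-c\|-\sum_{\mathcal G}\|x_i-c\|\le\sum_{\mathcal G}\|x_i-z\|\le\sum_{\mathcal G}\|x_i-c\|+\tfrac N2\|z-c\|.\qquad∎$$

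## B Lower bounds (Theorems 1 and 9, Proposition 2)

In each construction the inputs are fixed and only $\mathcal G$ varies. Hence $z=\mathbb E\hat x$ does not depend on $\mathcal G$. Let $\bar\rho$ be a common upper bound on $\rho$ over the good sets used. Jensen's inequality gives $\|z-\bar x\|\le\varepsilon\bar\rho$ and
$$\langle z,v\rangle\le\max_{i\in\mathcal G}\langle x_i,v\rangle+\gamma\bar\rho\,\|v\|\quad\text{for every }v.\tag{2}$$

**Proof of Theorem 1(a).** Split the workers into $k=\lceil n/q\rceil$ groups of size at most $q$, and give group $j$ the vector $e_j$. If one group is Byzantine, the good variance is $1-\|\bar x\|^2\le\bar\rho^2:=(k-2)/(k-1)$.

The vectors $v_j=e_j-\frac1k\sum_le_l$ sum to zero, so $\langle z,v_j\rangle\ge0$ for some $j$. Let that group be Byzantine. Every good input has inner product $-1/k$ with $v_j$, and $\|v_j\|^2=(k-1)/k$. So (2) gives $1/k\le\gamma\sqrt{(k-2)/k}$. Finally, $\sqrt{k(k-2)}<k-1<1/\delta$. ∎

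**Proof of Theorem 1(b).** Use the impostor attack. Whichever group is Byzantine, a fraction $p=p_k$ of the good inputs have squared norm $2$ and the rest are zero. Also $\langle\bar x,u\rangle=p$. We may therefore take $\bar\rho^2=2p-p^2$.

Letting group $j$ be Byzantine in (2) gives $\langle z,e_j\rangle\le\gamma\bar\rho$ for each $j$. The vector $u-\sum_je_j$ is orthogonal to all inputs, so $\langle z,u-\sum_je_j\rangle\le\gamma\bar\rho\sqrt{k+1}$. Adding these $k+1$ inequalities,
$$p-\varepsilon\bar\rho\le\langle z,u\rangle\le\big(k+\sqrt{k+1}\big)\gamma\bar\rho .$$
Divide by $\bar\rho$. This argument uses only $k+1$ dimensions. ∎

**Proof of Theorem 1(c).** Since $\operatorname{inj}\le\operatorname{err}$, we may assume $\gamma\le\varepsilon$. If $32\varepsilon^2\ge1$, part (a) suffices, so suppose otherwise. As $p_k\ge k\delta/2$, part (b) gives
$$\varepsilon+2k\gamma\ge\tfrac12\sqrt{k\delta}\qquad(2\le k\le1/\delta).$$
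The case $k=2$ yields $\delta\le50\varepsilon^2$. Now take $k=\max(2,\lceil16\varepsilon^2/\delta\rceil)$, which is at most $1/\delta$. Then $16\varepsilon^2\le k\delta\le100\varepsilon^2$. Hence $2k\gamma\ge\frac14\sqrt{k\delta}$, and
$$\gamma\ge\frac{\delta}{8\sqrt{k\delta}}\ge\frac\delta{80\varepsilon}.\qquad∎$$

**Proof of Proposition 2.** Use the impostor attack with $u/\sqrt k+e_j$ in place of $u+e_j$. The $k-1$ good group vectors have a Gram matrix of norm at most $2$, and each has weight $q/(n-q)\le3\delta/2$. So the covariance is at most $3\delta I$, and by scaling we may assume $\lambda=3\delta$. The injection is then at most $\delta/8$.

The vector $\sqrt k\,u-\sum_je_j$ is orthogonal to all inputs and has norm $\sqrt{2k}\le k$. Arguing as in (b), we get $\sqrt k\langle z,u\rangle\le2k\cdot\delta/8$. But $\langle\bar x,u\rangle=p_k/\sqrt k\ge\sqrt k\,\delta/2$. So the error is at least $\sqrt k\,\delta/4\ge\sqrt{k\delta\lambda}/7$. ∎

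**Proof of Theorem 9.** Let the $a_i$ be the inputs from the proof of Theorem 1(a) or 1(b), scaled so that $\bar\rho=\zeta$. The Byzantine workers follow the protocol with their own losses $f_i$. Then (1) holds, and the law of the output does not depend on $\mathcal G$. Since $\nabla f_i(x)=x-a_i$, we have $\|\nabla f(x)\|=\operatorname{err}(x)$ and $\Pi(x)=\operatorname{inj}(x)$. The proof of Theorem 1 now applies unchanged. ∎

## C The geometric median and bucketing (Theorems 3 and 4)

**Proof of Theorem 3.** Translate the median to the origin. Let $x_0$ be the nearest point of the good hull, and assume $H=\|x_0\|>0$. Every point $x$ of the hull satisfies
$$\|x-x_0\|^2\le\|x\|^2-H^2.\tag{3}$$
Let $\mathsf E$ denote the average over the good inputs $x$. Put $c=q/(n-q)\le1/2$ and
$$a=\mathsf E\frac1{\|x\|},\qquad y=\frac1a\mathsf E\frac x{\|x\|},\qquad\alpha=aH,\qquad\beta=a\|y-x_0\|.$$
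Each Byzantine term of the objective is 1-Lipschitz, so optimality of the origin gives $a\|y\|\le c$. The point $y$ lies in the hull, so (3) gives $\alpha^2+\beta^2\le c^2$.

Define
$$V=\mathsf E\frac{\|x-y\|^2}{\|x\|}=\mathsf E\|x\|-a\|y\|^2,\qquad\Delta=\mathsf E\Big[\|x\|\Big(1-\frac1{a\|x\|}\Big)^2\Big]=\mathsf E\|x\|-\frac1a .$$
Then $V-\Delta\ge(1-c^2)/a$. Because $\mathsf E[(x-y)/\|x\|]=0$, we have
$$\bar x-y=\mathsf E\Big[\Big(1-\frac1{a\|x\|}\Big)(x-y)\Big].$$
Cauchy–Schwarz then gives $\|\bar x-y\|^2\le\Delta V$.

We bound $I=\mathsf E\big[\langle x-x_0,x-\bar x\rangle/\|x\|\big]$ from both sides. By Cauchy–Schwarz, (3) and Jensen's inequality,
$$I\le\rho\sqrt{1-H^2\,\mathsf E\|x\|^{-2}}\le\rho\sqrt{1-\alpha^2}.$$
Writing $x-x_0=(x-y)+(y-x_0)$ gives
$$I=V+a\langle y-x_0,y-\bar x\rangle\ge V-\beta\sqrt{\Delta V}.$$
By the AM–GM inequality, $\beta\sqrt{\Delta V}\le(1-\beta^2/2)\Delta+\beta^2V/2$. Therefore
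$$I\ge(1-\beta^2/2)(V-\Delta)\ge\sqrt{1-\beta^2}\,(1-c^2)/a .$$

Combining the two bounds, and using $H=\alpha/a$ and $\beta^2\le c^2-\alpha^2$,
$$H^2\le\frac{\rho^2}{(1-c^2)^2}\cdot\frac{\alpha^2(1-\alpha^2)}{1-c^2+\alpha^2}.$$
On $(0,c^2]$, the function $t(1-t)/(1-c^2+t)$ has logarithmic derivative at least $4-\frac43-\frac43>0$. Its maximum is therefore $c^2(1-c^2)$. Thus
$$H^2\le\frac{c^2\rho^2}{1-c^2}=\frac{\delta^2\rho^2}{1-2\delta}.\qquad∎$$

**Proof of Theorem 4.** Condition on the positions of the Byzantine workers. Among the $m=n/s$ buckets, select the first $m-q$ that contain none of them. Each is a uniform $s$-subset of $\mathcal G$, so its mean $y_j$ satisfies $\mathbb E\|y_j-\bar x\|^2\le\rho^2/s$.

Let $R^2$ be the average of $\|y_j-\bar x\|^2$ over the selected buckets. Their means lie in the good hull and have variance at most $R^2$. The other buckets form a fraction $\delta s\le1/3$. Lemma B gives $\operatorname{err}\le4R$, and Theorem 3 gives $\operatorname{inj}\le\delta sR/\sqrt{1-2\delta s}$. Square and take expectations. ∎

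## D The exact frontier (Theorems 5 and 6)

The function $\varphi$ enters the upper bound through the following scalar lemma.

**Lemma C.** *Let $h\ge1$. Let $t_1,\dots,t_M\in\mathbb R$ and $r_1,\dots,r_M\ge0$ satisfy $\operatorname{Var}(t)+\mathsf Er^2\le1$, with averages taken over a uniform index. Then there is a probability vector $w$ with $w_jr_j\le h/M$ for all $j$ and*
$$\sum_jw_jt_j\ge\mathsf Et-\varphi(h).$$

*Proof.* The caps $h/(Mr_j)\in(0,\infty]$ sum to at least $h/\mathsf Er\ge1$. Fill them in order of decreasing $t_j$ until the total weight is $1$. Let $\theta$ be the last value of $t_j$ used, and put $a_j=(t_j-\theta)_+$. Every index with $a_j>0$ has a finite cap, and that cap is filled. With the convention $0/0=0$,
$$\sum_jw_jt_j=\theta+h\,\mathsf E[a/r].$$
Let $m=\mathsf Ea$ and $v=\operatorname{Var}(a)$. Since $\mathsf Et-\theta\le m$, it suffices to show that $m-h\,\mathsf E[a/r]\le\varphi(h)$. This is clear for $m=0$, so let $m>0$.

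The map $t\mapsto(t-\theta)_+$ is 1-Lipschitz. Hence $v\le\operatorname{Var}(t)$ and $\mathsf Er^2\le1-v$. Two applications of Cauchy–Schwarz give
$$m^2\le\mathsf E[a/r]\;\mathsf E[ar]\le\mathsf E[a/r]\sqrt{(m^2+v)(1-v)}.$$
If $m\ge1$, the square root is at most $m$, and so $m-h\,\mathsf E[a/r]\le0$. If $m<1$, the square root is at most $(1+m^2)/2$. Then $\mathsf E[a/r]\ge p:=2m^2/(1+m^2)$. Since $p\in[0,1]$ and $m=\sqrt{p/(2-p)}$, the claim follows. ∎

**Proof of Theorem 5.**

*Step 1: trimming.* Fix any point, and take the inputs nearest to it, at most $|\mathcal G|$ in number. Their mean squared distance to the point is no larger than that of the good inputs. By Lemma B, this gives $\sigma(S_0)^2\le17\rho^2$.

The set $S_0\cap\mathcal G$ has at least $n-2q$ elements. Applying Lemma A inside $S_0$ and inside $\mathcal G$ gives $\|\mu(S_0)-\bar x\|=O(\sqrt\delta\rho)$. Consequently $\sigma(S)^2\le(1+O(\delta))\rho^2$.

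Next, $|S\cap\mathcal G|\ge n-(\kappa+2)q$ and $M\kappa\ge(1-3\kappa\delta)/\delta$. Using Lemma A again,
$$\|\mu-\bar x\|=O(\sqrt{\kappa\delta}\,\rho),\qquad\sigma\le(1+O(\kappa\delta))\rho,\qquad1/M=O(\kappa\delta).\tag{4}$$
If $\sigma=0$, the output is $\mu$, which is a good input, and we are done. Assume $\sigma>0$.

*Step 2: one direction.* Fix a pass and let $\mu_j=\mu(B_j)$. By the law of total variance,
$$\sum_{j=1}^J\big(\|\mu_j-\mu\|^2+r_j^2\big)=M\sigma^2.\tag{5}$$
Apply Lemma C to the indices $j=2,\dots,J$, with values $t_j=\langle\mu_{j-1}-\mu,u\rangle/\sigma$ and radii $r_j/\sigma$. Its hypothesis follows from (5). In particular, the constraints on $w$ in Algorithm 1 are feasible. By (5),
$$\mathsf Et=-\frac{\langle\mu_J-\mu,u\rangle}{M\sigma}\ge-M^{-1/2}.$$
The median $z_j$ lies in the hull of $B_j$, and the buckets are sorted. Hence $\langle z_j,u\rangle\ge\langle\mu_{j-1},u\rangle$. It follows that
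$$\langle y_t-\mu,u\rangle\ge-R,\qquad R:=\sigma\big(\varphi(h)+M^{-1/2}\big).\tag{6}$$

Optimality of $z_j$ gives $\sum_{i\in B_j}\|x_i-z_j\|\le br_j$, and so $\|z_j-\mu_j\|\le r_j$. With (5), this yields $\|y_t-\mu\|\le D:=\sqrt{2M}\,\sigma$.

*Step 3: error.* Let $\bar y_t$ be the mean of $y_1,\dots,y_t$. Let $\pi_t$ be its projection onto the ball of radius $R$ around $\mu$, and let $\Delta_t=\|\bar y_t-\pi_t\|$.

If $\Delta_t>0$, the next direction $u$ satisfies $\pi_t=\mu-Ru$ and $\bar y_t-\pi_t=-\Delta_tu$. Then (6) gives $\langle\bar y_t-\pi_t,y_{t+1}-\pi_t\rangle\le0$. This inequality is trivial when $\Delta_t=0$. In both cases,
$$(t+1)^2\Delta_{t+1}^2\le\|t(\bar y_t-\pi_t)+(y_{t+1}-\pi_t)\|^2\le t^2\Delta_t^2+(D+R)^2.$$
Since $\Delta_1\le D$, we obtain $\Delta_{J^2}\le(D+R)/J=O(\sigma/\sqrt M)$. By (4), the error is at most
$$R+\Delta_{J^2}+\|\mu-\bar x\|\le\big(\varphi(h)+O(\sqrt{\kappa\delta})\big)\rho.$$

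*Step 4: injection.* Suppose $B_j$ contains $q_j$ Byzantine inputs. If $z_j$ equals a good input, then $\operatorname{inj}(z_j)=0$. Otherwise put $d_i=\|x_i-z_j\|$, and let $y$ be the mean of the good inputs of $B_j$ with weights proportional to $1/d_i$. Optimality of $z_j$ and Cauchy–Schwarz give
$$\operatorname{inj}(z_j)\le\|y-z_j\|\le\frac{q_j}{\sum_{B_j\cap\mathcal G}1/d_i}\le\frac{q_j\sum_{B_j}d_i}{(b-q)^2}\le\frac{q_j\,b\,r_j}{(b-q)^2}.$$
The injection is a convex function, $w_jr_j\le h\sigma/M$, and $\sum_jq_j\le q$. Therefore
$$\operatorname{inj}(y_t)\le\frac{h\sigma}{M\kappa}\Big(\frac\kappa{\kappa-1}\Big)^2\le h\delta\rho\,\big(1+O(1/\kappa+\kappa\delta)\big).$$
By convexity, the output satisfies the same bound. ∎

**Proof of Theorem 6.** The case $h\le1$ is Theorem 1(a).

We first record some properties of $\varphi$. The choice $p=1/(8h^2)$ shows that $\varphi(h)\ge1/(8h)$. A maximizer $p$ satisfies $\varphi(h)\le\sqrt p-hp$, so
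$$\frac1{64h^2}\le p\le\frac1{h^2}.\tag{7}$$
Replacing $2-p$ by $2-h^{-2}$ and maximizing gives $\varphi(h)\le1/(8h-4/h)$. For $1\le h'\le h$, applying (7) at $h'$ gives $\varphi(h')\le\varphi(h)+(h-h')/h'^2$.

*Upper bound.* Take $\kappa=\lceil(h^2\delta)^{-1/3}\rceil$. Then $\kappa\to\infty$ and $\sqrt{\kappa\delta}=o(1/h)$. Run Algorithm 1 with a parameter $h'=(1-o(1))h$ for which Theorem 5 gives $\gamma\le h\delta$. Eventually $h'\ge1$. The error coefficient is $\varphi(h')+o(1/h)=(1+o(1))\varphi(h)$.

*Lower bound.* Let $p$ be a maximizer for $h$, and let $k=1+\lceil p(1-\delta)/\delta\rceil$, so that $p_k\ge p$. By (7), $k\to\infty$ and eventually $k\le1/\delta$. Moreover, $\delta(k+\sqrt{k+1})=(1+o(1))p$. Theorem 1(b) gives
$$\varepsilon\ge\varphi(h)-o(hp)=\varphi(h)-o(1/h).\qquad∎$$

## E Low dimension (Proposition 7)

If $16\varepsilon^2\le(d-1)\delta$, then $32\varepsilon^2<1$. The proof of Theorem 1(c) then uses only part (b) with $k\le d-1$, which is valid in dimension $d$. This proves the first claim.

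For the second, take $S_0$ from Algorithm 1. As in Step 1 of Appendix D, $\sigma(S_0)=O(\rho)$ and $\|\mu(S_0)-\bar x\|=O(\sqrt\delta\rho)$. Put $\eta=(d+1)q/(n-q)\le1/2$. Let $K$ be the closed ball of radius $\sqrt{2\eta}\,\sigma(S_0)$ around $\mu(S_0)$.

Consider the sets $K\cap\operatorname{conv}\{x_i:i\in A\}$, where $A\subseteq S_0$ omits at most $q$ elements of $S_0$. For any $d+1$ choices of $A$, their intersection omits at most an $\eta$ fraction of $S_0$. By Lemma A, its mean lies in all $d+1$ corresponding sets.

Helly's theorem states that finitely many convex sets in $\mathbb R^d$ have a common point whenever every $d+1$ of them do. Output such a point. It lies in $K$, so its error is $O(\sqrt{d\delta}\,\rho)$. The choice $A=S_0\cap\mathcal G$ shows that its injection is zero. ∎

## F Convergence of budgeted averaging (Theorem 8)

Let $N=|\mathcal G|$ and $\mathcal G_t=A_t\cap\mathcal G$. Let $v_t$ be the mean of the round-$t$ messages over $\mathcal G_t$, and $\hat g_t$ their mean over $A_t$.

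*Few good workers are expelled.* By Lemma B, the good workers add at most $17N\zeta^2$ to their counters in each round. Hence $|\mathcal G_t|\ge(1-1/s)N\ge n/3$ for all $t$. Lemma A gives
$$\|v_t-\nabla f(x^{t-1})\|^2\le\zeta^2/(s-1).\tag{8}$$
Together with Lemma B, this gives $\|v_t-c_t\|\le5\zeta$.

*The remaining attackers inject little.* We have $\hat g_t-v_t=\frac1{|A_t|}\sum_{i\in A_t\setminus\mathcal G}(g_i-v_t)$. Therefore
$$\|\hat g_t-v_t\|^2\le\frac{9q}{n^2}\sum_{i\in A_t\setminus\mathcal G}\big(2\|g_i-c_t\|^2+50\zeta^2\big).$$
The counters are updated before $A_t$ is formed. So the sum of $\|g_i-c_t\|^2$ over the rounds in which $i\in A_t$ is at most $17sT\zeta^2$. Thus
$$\sum_{t=1}^T\|\hat g_t-v_t\|^2\le9\delta^2(34s+50)T\zeta^2\le531\,\delta^2sT\zeta^2.\tag{9}$$

*Descent.* Let $\Psi_t(x)=\frac1N\sum_{i\in\mathcal G_t}(f_i(x)-\inf f_i)$ and $\theta_t=|\mathcal G_t|/N\in[\frac12,1]$. The function $\Psi_t/\theta_t$ is $L$-smooth and has gradient $v_t$ at $x^{t-1}$. Hence
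$$\Psi_t(x^t)\le\Psi_t(x^{t-1})-\frac{\theta_t}{2L}\|v_t\|^2+\frac{\theta_t}{2L}\|\hat g_t-v_t\|^2.$$
The sets $\mathcal G_t$ decrease and all summands are nonnegative. So $0\le\Psi_{t+1}\le\Psi_t$ pointwise, and $\Psi_1(x^0)\le F^0$. Summing over $t$ and using (9),
$$\frac1T\sum_{t=1}^T\|v_t\|^2\le\frac{4LF^0}T+1062\,\delta^2s\zeta^2.$$
Since $\Pi(x^{t-1})\le\|v_t\|$, this proves the first bound and its stronger form. The second bound follows from (8) and $\delta^2s\le1/s$. ∎
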